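# LEARNING WITH FINITE MEMORY: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**0. Abstract and summary.** An automaton with $m$ states and a time-invariant, possibly randomized, transition rule reads independent observations with common law $\mathscr P_0$ or $\mathscr P_1$. The two laws have prior probabilities $\pi_0,\pi_1$, and $\gamma$ is the quotient of the essential supremum and infimum of their likelihood ratio. Hellman and Cover proved that the infimum of the long-run error probability is
$$P^*=[2(\pi_0\pi_1\gamma^{m-1})^{1/2}-1]/(\gamma^{m-1}-1)$$
when $\gamma^{m-1}\ge\max\{\pi_0/\pi_1,\pi_1/\pi_0\}$, that randomized counters approach this value, and that in general no automaton attains it.

This paper gives a short, self-contained proof of all three statements. By Cramer's rule, the discounted probability of a state is proportional to a nonnegative determinant involving only $m-1$ rows of the transition matrix. Since a determinant is linear in each row, this is the expectation of a nonnegative function of $m-1$ observations. The lower bound follows, for reducible and irreducible automata alike. Two absorbing states leave only $m-2$ observations, and this is what makes the bound unattainable. No ordering of states, analysis of absorption probabilities, or tree formula is needed.

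**1. Introduction.** Under the hypothesis $H_t$, $t=0,1$, which has prior probability $\pi_t>0$, the observations $X_1,X_2,\cdots$ are independent with law $\mathscr P_t$ on an arbitrary measurable space $\mathfrak X$. Expectation under $H_t$ is written $E_t$. An automaton $(f,d)$ on $S=\{1,\cdots,m\}$ has state $T_n$ and decision $d_n$ given by
$$T_n=f(T_{n-1},X_n),\qquad d_n=d(T_n)\in\{H_0,H_1\}. \tag{1}$$
On observing $x$ in state $i$, it moves to $j$ with probability $p_{ij}(x)$, a measurable function of $x$. The initial state is independent of the hypothesis and the data, and its distribution is an arbitrary row vector $\rho$. Thus under $H_t$ the states form a Markov chain with matrix $\mathbf P^t=[p^t_{ij}]$, where $p^t_{ij}=E_t\,p_{ij}(X_1)$.

As for every finite Markov chain, the occupation frequencies converge almost surely. Their expected limit
$$\mu^t=\lim_{N\to\infty}N^{-1}\sum_{n<N}\rho(\mathbf P^t)^n \tag{2}$$
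satisfies $\mu^t\mathbf P^t=\mu^t$. With $S_t=\{i:d(i)=H_t\}$, the expected limiting proportion of wrong decisions is therefore
$$P(e)=\pi_0\alpha+\pi_1\beta,\qquad \alpha=\sum_{j\in S_1}\mu^0_j,\qquad \beta=\sum_{i\in S_0}\mu^1_i. \tag{3}$$
Since a Cesàro limit is also an Abel limit,
$$\nu^t(\theta)=(1-\theta)\sum_{n\ge0}\theta^n\rho(\mathbf P^t)^n\ \longrightarrow\ \mu^t\qquad\text{as }\theta\uparrow1. \tag{4}$$

Let $P^*$ be the infimum of $P(e)$ over all $m$-state automata and initial distributions. With $A$ ranging over the sets for which $\mathscr P_0(A)+\mathscr P_1(A)>0$, put
$$\bar l=\sup\frac{\mathscr P_0(A)}{\mathscr P_1(A)},\qquad \underline l=\inf\frac{\mathscr P_0(A)}{\mathscr P_1(A)},\qquad \gamma=\bar l/\underline l,\qquad G=\gamma^{m-1}. \tag{5}$$
If $m=1$ or $\mathscr P_0=\mathscr P_1$, then $\alpha+\beta=1$ and $P^*=\min\{\pi_0,\pi_1\}$. These cases are set aside, so that $\underline l<1<\bar l$ and $G>1$. The theorem of Hellman and Cover [2] states that $P^*=L$, where
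$$L=\begin{cases}\dfrac{2(\pi_0\pi_1G)^{1/2}-1}{G-1},&\text{if }\max\{\pi_0/\pi_1,\pi_1/\pi_0\}\le G<\infty;\\[2mm] \min\{\pi_0,\pi_1\},&\text{if }G<\max\{\pi_0/\pi_1,\pi_1/\pi_0\};\\[1mm] 0,&\text{if }G=\infty.\end{cases} \tag{6}$$

Section 2 proves that $P(e)\ge L$, with strict inequality outside the degenerate cases. The simplification comes from Lemma 1, which serves for both assertions. Section 3 shows that $L$ can be approached, and that randomization is in general needed to do so. Section 4 covers $\gamma=\infty$, and Section 5 illustrates the lemma.

The proof in [2] orders the states by the ratio $\mu_i^0/\mu_i^1$ and bounds each successive quotient by balancing the flow across a cut. This requires irreducibility. Reducible automata are handled separately, by an auxiliary automaton, an estimate of absorption probabilities, and a division into three cases. The survey [1] follows the same route, and the recent extension [4] invokes the bound of [2] for its converse.

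A second route to the lower bound is through the Markov chain tree theorem, which writes $\mu^t$ as a normalized sum over spanning trees or forests. See Shubert [8], and Leighton and Rivest [3], who applied it to estimation with finite memory. The work then lies in proving the tree theorem. Lemma 1 isolates the positivity behind that theorem and obtains it without identifying any terms of a determinant. For irreducible chains, a closely related entrywise perturbation bound is due to O'Cinneide [6].

Several ingredients used here have appeared elsewhere. Mossel and Peres [5] applied Cramer's rule to automata fed by coin tosses. They then used Pólya's theorem on positive polynomials to replace the automaton by a rule that reads a block of tosses and may abstain. Tests that may abstain are known to be governed by $\gamma$; see Regula, Lami and Wilde [7]. The geometric horizon in (4) is that of Wilson's model of bounded memory [9]. The automata of Section 3, and the idea of balancing flows, used once in Theorem 3, are Hellman and Cover's. No result of any of these papers is assumed.

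**2. The lower bound on $P(e)$.** Let $\gamma<\infty$ throughout this section. By (5), $\underline l\,\mathscr P_1\le\mathscr P_0\le\bar l\,\mathscr P_1$. Integrating one variable at a time gives
$$\underline l^{\,r}E_1g\ \le\ E_0g\ \le\ \bar l^{\,r}E_1g \tag{7}$$
for every nonnegative function $g$ of $r$ observations.

DEFINITION. A state $i$ is *absorbing* if $p_{ii}(x)=1$ for all $x$.

LEMMA 1. *Fix $0<\theta<1$. There are constants $c_0,c_1>0$ and bounded measurable functions $g_1,\cdots,g_m\ge0$ on $\mathfrak X^m$ such that*
$$\nu^t_j(\theta)=c_t\,E_t\,g_j(X_1,\cdots,X_m),\qquad t=0,1,\quad j\in S. \tag{8}$$
*The function $g_j$ does not depend on $x_j$, nor on any $x_i$ for which $i$ is absorbing.*

PROOF. Let $Q$ be any $m\times m$ stochastic matrix. For $0\le\tau<1$ the matrix $I-\tau Q$ has the nonnegative inverse $\sum_n\tau^nQ^n$. Its determinant is continuous in $\tau$, never zero, and equal to $1$ at $\tau=0$, so it is positive. Let $D_j(Q)$ be the determinant of $I-\theta Q$ with row $j$ replaced by $\rho$. By Cramer's rule,
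$$D_j(Q)=\det(I-\theta Q)\,[\rho(I-\theta Q)^{-1}]_j\ \ge\ 0. \tag{9}$$

Now give each row its own observation. The matrix with $(i,k)$ entry $p_{ik}(x_i)$ is stochastic, so
$$g_j(x_1,\cdots,x_m)=D_j\big([p_{ik}(x_i)]\big)$$
is nonnegative. It does not involve $x_j$, because row $j$ has been replaced. It does not involve $x_i$ for absorbing $i$, because row $i$ is then constant.

At $(X_1,\cdots,X_m)$ the rows are independent, and each term of a determinant contains exactly one entry from each row. Hence $E_tg_j=D_j(\mathbf P^t)$. Taking $Q=\mathbf P^t$ in (9) gives (8), with $c_t=(1-\theta)/\det(I-\theta\mathbf P^t)$. □

THEOREM 1. *Every $m$-state automaton satisfies*
$$\mu^0_i\mu^1_j\le\gamma^r\mu^1_i\mu^0_j,\qquad i,j\in S, \tag{10}$$
$$(1-\alpha)(1-\beta)\le\gamma^r\alpha\beta, \tag{11}$$
*with $r=m-1$. If it has two absorbing states, the same holds with $r=m-2$.*

PROOF. In either case each $g_j$ depends on at most $r$ observations. By (7),
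$$E_0g_i\cdot E_1g_j\le\gamma^r\,E_1g_i\cdot E_0g_j.$$
Multiply by $c_0c_1$, apply (8), and let $\theta\uparrow1$ to get (10). Sum over $i\in S_0$ and $j\in S_1$ to get (11). □

THEOREM 2. *Every $m$-state automaton satisfies $P(e)\ge\varphi(\alpha)$, where*
$$\varphi(s)=\pi_0s+\pi_1\frac{1-s}{1-s+Gs},\qquad 0\le s\le1. \tag{12}$$
*The minimum of $\varphi$ is $L$. In particular $P(e)\ge L$.*

PROOF. Solving (11) for $\beta$ gives $\beta\ge(1-\alpha)/(1-\alpha+G\alpha)$, which is the first assertion. In terms of $y=1-s+Gs\in[1,G]$,
$$1+(G-1)\varphi(s)=\pi_0y+\pi_1G/y.$$
On $y>0$ the right side is strictly convex, with least value $2(\pi_0\pi_1G)^{1/2}$ at $y=(\pi_1G/\pi_0)^{1/2}$. This point lies in $[1,G]$ exactly when $G\ge\max\{\pi_0/\pi_1,\pi_1/\pi_0\}$. Otherwise the minimum of $\varphi$ is the smaller of $\varphi(0)=\pi_1$ and $\varphi(1)=\pi_0$. □

THEOREM 3. *Let $m>2$ and $G>\max\{\pi_0/\pi_1,\pi_1/\pi_0\}$. Then no $m$-state automaton has $P(e)=L$.*

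REMARK. Neither hypothesis can be dropped. If the second fails, a constant decision attains $L$. For $m=2$, see Example 1.

PROOF. Suppose $P(e)=L$. By the preceding proof, $\alpha$ is the unique minimizer of $\varphi$, which lies in $(0,1)$, and $(1-\alpha)(1-\beta)=G\alpha\beta$. Hence $0<\beta<1$, and all the inequalities summed to obtain (11) are equalities:
$$\mu_i^0\mu_j^1=G\mu_i^1\mu_j^0,\qquad i\in S_0,\quad j\in S_1.$$
Sum these over $j$ alone, and then over $i$ alone. With $\lambda=\alpha/(1-\beta)=(1-\alpha)/(G\beta)>0$, the result is
$$\mu^0=G\lambda\,\mu^1\ \text{ on }S_0,\qquad \mu^0=\lambda\,\mu^1\ \text{ on }S_1. \tag{13}$$

By stationarity, the flows between the two decision regions agree:
$$F^t=\sum_{i\in S_0}\sum_{j\in S_1}\mu_i^tp_{ij}^t=\sum_{i\in S_0}\sum_{j\in S_1}\mu_j^tp_{ji}^t. \tag{14}$$
Apply (13), and (7) with $r=1$, to each of these expressions. This gives
$$G\lambda\underline l\,F^1\le F^0\le\lambda\bar l\,F^1.$$
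Since $m>2$, we have $G\underline l>\bar l$. Therefore $F^1=F^0=0$.

By (13), $\mu^0$ and $\mu^1$ have a common support $R$, which meets both regions because $0<\alpha<1$. Under either hypothesis, a chain in $R$ stays in $R$, by stationarity, and never changes region, because $F^t=0$. So once the automaton enters $R$, its decision is almost surely final. We may therefore make one state of $R\cap S_0$ and one state of $R\cap S_1$ absorbing without changing the law of the decisions, and hence without changing $\alpha$ or $\beta$. Theorem 1 now gives
$$(1-\alpha)(1-\beta)\le\gamma^{m-2}\alpha\beta<G\alpha\beta,$$
a contradiction. □

**3. A family of $\varepsilon$-optimal automata.** The following construction is the counter of [2], arranged so that one calculation covers finite and infinite $\gamma$.

Let $q_0,q_1$ be densities of $\mathscr P_0,\mathscr P_1$ with respect to $\mathscr P_0+\mathscr P_1$. Choose $\underline l<a<1<b<\bar l$, and put
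$$U=\{q_0>bq_1\},\qquad V=\{q_0<aq_1\},\qquad u_t=\mathscr P_t(U),\qquad v_t=\mathscr P_t(V).$$
The sets $U$ and $V$ are disjoint, and
$$u_0>0,\qquad v_1>0,\qquad u_1\le u_0/b,\qquad v_0\le av_1. \tag{15}$$
Indeed, $u_0=0$ would imply $\mathscr P_0\le b\mathscr P_1$, and $v_1=0$ would imply $\mathscr P_0\ge a\mathscr P_1$, contrary to the choice of $a$ and $b$.

Let $k>0$ and $0<\delta\le\min\{1,1/k\}$. The *counter* moves up one state when $x\in U$ and down one state when $x\in V$, provided such a state exists. Otherwise it stays where it is. A move out of state $1$ is carried out only with probability $\delta$, and a move out of state $m$ only with probability $k\delta$. The counter decides $H_1$ in state $1$ and $H_0$ in state $m$. Its other decisions and its initial state are arbitrary.

THEOREM 4. *Let $\gamma<\infty$. For every $\varepsilon>0$ some counter has $P(e)<L+\varepsilon$. Consequently $P^*=L$.*

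PROOF. Under $H_t$ the weights
$$w_1=kv_t^{m-1},\qquad w_j=k\delta\,u_t^{j-1}v_t^{m-j}\quad(1<j<m),\qquad w_m=u_t^{m-1} \tag{16}$$
are not all zero and satisfy $w_jp^t_{j,j+1}=w_{j+1}p^t_{j+1,j}$, so they are stationary. By (15), state $m$ is accessible from every state under $H_0$, and state $1$ is accessible from every state under $H_1$. The stationary distribution is therefore unique, and $\mu^t$ is proportional to (16).

Given $0<s<1$, take
$$k=\frac{s}{1-s}\Big(\frac{u_0}{av_1}\Big)^{m-1}.$$
As $\delta\downarrow0$ the interior weights vanish, and (15) gives
$$\frac{\alpha}{1-\alpha}\to k\Big(\frac{v_0}{u_0}\Big)^{m-1}\le\frac{s}{1-s},\qquad \frac{\beta}{1-\beta}\to\frac1k\Big(\frac{u_1}{v_1}\Big)^{m-1}\le\frac{1-s}{(b/a)^{m-1}s}.$$
Hence
$$\lim_{\delta\downarrow0}P(e)\le\pi_0s+\pi_1\frac{1-s}{1-s+(b/a)^{m-1}s}. \tag{17}$$
As $a\downarrow\underline l$ and $b\uparrow\bar l$, the right side tends to $\varphi(s)$. By continuity and Theorem 2, the infimum of $\varphi$ over $(0,1)$ is $L$. □

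COROLLARY. *Let $\mathfrak X$ be finite, $m>2$, and $\max\{\pi_0/\pi_1,\pi_1/\pi_0\}<G<\infty$. For all sufficiently small $\varepsilon>0$, every automaton with $P(e)\le P^*+\varepsilon$ has a randomized transition rule.*

PROOF. There are finitely many choices of a deterministic $f$, a rule $d$ and an initial state. Each has $P(e)>P^*$ by Theorems 2–4. A random initial state only averages these values. □

**4. Infinite $\gamma$.** The derivation of (17) did not use $\gamma<\infty$. If $\gamma=\infty$, then $b/a$ can be made arbitrarily large, so $P^*\le\pi_0s$ for every $s\in(0,1)$. Thus $P^*=0$, and the counters are again $\varepsilon$-optimal. This completes the proof that $P^*=L$.

The value $0$ is attained exactly when the two laws are not mutually absolutely continuous. If, say, $\mathscr P_1(A)=0<\mathscr P_0(A)$, decide $H_1$ until an observation falls in $A$, and $H_0$ from then on. If instead the laws have the same null sets, then $\mathbf P^0$ and $\mathbf P^1$ have the same zero entries. Any recurrent state accessible from the start then has positive mass under both $\mu^0$ and $\mu^1$, so $P(e)>0$.

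**5. Examples.**

EXAMPLE 1. For $m=2$ the functions of Lemma 1 are
$$g_1=(1-\theta)\rho_1+\theta p_{21}(x_2),\qquad g_2=(1-\theta)\rho_2+\theta p_{12}(x_1).$$
Each depends on one observation. Here the bound may be attained. Let the priors be equal, and let a coin show heads with probability $p\in(\frac12,1)$ under $H_0$ and $1-p$ under $H_1$. Then $\gamma=p^2/(1-p)^2$ and $L=1-p$. This is the error probability of the automaton that remembers the last toss.

EXAMPLE 2. Let $m=3$, let states $1$ and $3$ be absorbing, and start in state $2$. Then
$$g_1=\theta(1-\theta)p_{21}(x_2),\qquad g_2=(1-\theta)^2,\qquad g_3=\theta(1-\theta)p_{23}(x_2).$$
Only one observation appears, so this automaton obeys the two-state bound. All three functions vanish at $\theta=1$, which is why Theorem 1 makes the comparison before passing to the limit.

**6. Conclusions.** The exponent $m-1$ in the Hellman–Cover theorem counts the rows of the transition matrix that remain in Cramer's rule. Each such row contributes one observation, and hence at most one factor $\gamma$. The row of an absorbing state contributes none. This count supplies both the lower bound and its unattainability, and the counter shows that the bound is sharp. The supplementary results of [2], namely the improved bound for all reducible automata and the description of all $\varepsilon$-optimal sequences, are not needed for this and have not been reproved.
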